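# STRATA: Optimal Nonconvex Optimization for Losses That Are Smooth in the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning problems have a very large number of parameters but low-dimensional data, on which the loss depends smoothly. Suppose the loss gradient is $\eta$-Hölder in a $k$-dimensional data point. Interpolation-based gradient descent then finds an $\epsilon$-stationary point with $O(\epsilon^{-2-k/\eta})$ gradient queries, while variance reduction, which ignores the data geometry, uses $O(\epsilon^{-3})$. We determine the optimal complexity. It is $\Theta(\epsilon^{-2-k/(2\eta+k)})$ for randomized algorithms, which improves on both rates for all $k$ and $\eta$. It is $\Theta(\epsilon^{-2-k/\eta})$ for deterministic algorithms. If the curvature is also $\beta$-Hölder in the data, a phase transition appears: for $\beta>k/2$, the randomized complexity is $\Theta(\epsilon^{-2})$, the same as for a single data point. Our algorithm, STRATA, applies the anchor-reset and shared-drift estimator of SILAGE at every resolution of the data space. The bounds match in the accuracy, the sample size and all regularity constants, apart from a squared logarithm at the critical value of $\beta$.

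## 1 Introduction

### 1.1 The data-smooth paradigm

Oracle-complexity theory usually treats the terms of an empirical risk as unrelated functions. In learning, they are values of one loss at different data points. We consider

$$
\min_{x\in\mathbb R^d}\Big[f(x):=\frac1N\sum_{i=1}^N\ell(x;z_i)\Big],\qquad z_1,\dots,z_N\in[0,1]^k, \tag{1}
$$

where $\ell$ may be nonconvex in $x$ and is smooth in $z$. The data dimension $k$ is fixed, while $d$ and $N$ are arbitrary. Such problems arise in several settings:

- **Neural fields and neural PDE solvers.** A data point is a position in space or time, and the model is a large network.
- **Expectations over a controlled seed.** The variable $z$ is an augmentation parameter or a low-dimensional reparameterization noise.
- **Data of low intrinsic dimension.** The inputs are high-dimensional but lie on a low-dimensional set (Section 4).

We ask how many evaluations of $\nabla_x\ell$ are needed to find a point with $\|\nabla f(x)\|\le\epsilon$.

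### 1.2 Related work and contributions

Existing methods for (1) fall into two families.

The first **interpolates the gradient in the data**. Jadbabaie, Makur and Shah [9] introduced this model and the LPI-GD method for strongly convex losses. Trimbach, Nguyen and Uribe [16] accelerated it, and Lee, Lu and Makur [10] developed a piecewise-polynomial version. These methods evaluate a whole grid at every iteration. Gradient accuracy $\epsilon$ takes order $\epsilon^{-k/\eta}$ grid points, so the usual nonconvex analysis gives $O(\epsilon^{-2-k/\eta})$ queries.

The second **reuses gradients across iterations**. SPIDER [6] and PAGE [11] use $O(N+\sqrt N\epsilon^{-2})$ queries, or $O(\epsilon^{-3})$ under bounded variance. Without further structure these rates are optimal [2, 13]. Stratification, clustering and quasi-Monte Carlo have all been used to reduce gradient noise [1, 4, 8, 17]. The closest work is SILAGE, by Sokolov, Condat and Richtárik [15], whose nonconvex rate improves when the data are split into homogeneous groups.

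To our knowledge, the optimal nonconvex complexity of (1) has remained open, for both randomized and deterministic methods. Our contributions are as follows.

- **The optimal randomized rate.** We prove matching upper and lower bounds of order $\epsilon^{-2-k/(2\eta+k)}$.
- **The limit of deterministic methods.** Under the same assumptions, no deterministic method improves on a full grid per iteration.
- **A phase transition.** If the curvature is also smooth in the data, both rates improve. Above smoothness $k/2$, a constant number of queries per iteration suffices on average.
- **No synthetic data and no global refresh.** STRATA queries only the given data points and never rebuilds its tables. The lower bounds allow queries anywhere in the cube.

**Table 1.** Queries as $\epsilon\to0$, in the worst case over datasets of any size. Theorem 2 matches every row except the second.

| Method | Randomized | Assumption 4 | Queries | $k=3,\ \eta=\beta=1$ |
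|---|---|---|---|---|
| Interpolated GD, as in [9, 10] | no | no | $\epsilon^{-2-k/\eta}$ | $\epsilon^{-5}$ |
| SPIDER, PAGE (bounded variance) | yes | no | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| **STRATA** | yes | no | $\epsilon^{-2-k/(2\eta+k)}$ | $\epsilon^{-2.6}$ |
| **STRATA** ($\beta\ne k$) | no | yes | $\epsilon^{-k/\eta}+\epsilon^{-2-(k-\beta)_+/\eta}$ | $\epsilon^{-4}$ |
| **STRATA** ($\beta\ne k/2$) | yes | yes | $\epsilon^{-2-(k-2\beta)_+/(2\eta+k)}$ | $\epsilon^{-2.2}$ |

The main building block comes from SILAGE and its predecessor SILVER [12]. One stores an estimate per group, resets a single random entry, and moves all entries by a shared drift. The analysis follows the table error and the aggregate error together. We apply this mechanism to the differences between interpolants at consecutive resolutions, and let each resolution run at its own speed.

Several other ingredients are also borrowed. Interpolation as a control variate is classical in randomized quadrature, whose optimal rates are due to Bakhvalov [3]. Telescoping over resolutions comes from sparse grids and multilevel Monte Carlo [7, 14]. Normalized steps appear in [6], and multiple time scales in [18].

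Our lower bound uses a chain as in Carmon et al. [5], with noise confined to its frontier as in Arjevani et al. [2]. Spreading a hidden direction thinly over all components is in the spirit of Peng, Tang and Jia [13]. With no data smoothness, our bound reduces to their nonconvex result, and we claim no novelty for that case.

**Terminology.** We write $P$ for the empirical measure, $Pg=\int g\,dP$, and $\nabla=\nabla_x$. A *query* at $(x,z)$ returns $\ell(x;z)$ and $\nabla\ell(x;z)$. Algorithms know the dataset and the constants of Section 2. The *complexity* is the smallest query budget that guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ for every admissible loss, in every dimension $d$. The symbols $c,C,O,\Omega,\Theta$ involve constants depending only on $(k,\eta,\beta)$.

## 2 Assumptions

The first two assumptions are standard.

**Assumption 1 (Initial gap).** $f(0)-\inf f\le\Delta$.

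**Assumption 2 (Smoothness in the parameters).** $\|\nabla\ell(x;z)-\nabla\ell(y;z)\|\le L\|x-y\|$ for all $x,y,z$.

For a vector-valued function $g$ on $[0,1]^k$ and $\nu>0$, put $r=\lceil\nu\rceil-1$ and

$$
[g]_\nu:=\max_{|a|=r}\ \sup_{z\ne z'}\frac{\|\partial^ag(z)-\partial^ag(z')\|}{\|z-z'\|_\infty^{\nu-r}},\qquad \|g\|_\infty:=\sup_z\|g(z)\|.
$$

**Assumption 3 (The gradient is smooth in the data).** $[\nabla\ell(x;\cdot)]_\eta\le G$ for all $x$.

This is the Euclidean form of the assumption in [9]. A coordinatewise Hölder constant $G_0$ gives $G=O(\sqrt d\,G_0)$. Assumptions 1–3 define the basic problem. The next assumption is optional.

**Assumption 4 (The curvature is smooth in the data).** $[\nabla\ell(x;\cdot)-\nabla\ell(y;\cdot)]_\beta\le H\|x-y\|$ for all $x,y$.

For $\beta\le1$, Assumption 4 implies that groups of diameter $h$ have within-group similarity $\delta_2\le Hh^\beta$ in the sense of [15]. We allow $G=\infty$ or $H=\infty$, meaning that the corresponding assumption is dropped. When $H=\infty$, we set $\beta=\eta$.

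To treat both types of algorithm together, let $\alpha=\frac12$ in the randomized case and $\alpha=1$ in the deterministic case. Define

$$
M:=\min\Big\{N,\ \max\big\{1,(G/\epsilon)^{1/(1-\alpha+\eta/k)}\big\}\Big\},
$$

$$
\delta(m):=\min\{L,Hm^{-\beta/k}\},\qquad \Lambda:=L+\max_{1\le m\le M}m^\alpha\delta(m),
$$

where the maximum is over real $m$. Here $M$ is the cost of estimating one gradient from scratch, and $\delta(m)$ is the heterogeneity left after interpolating on $m$ cells. The quantity $\Lambda$ will play the role that $L$ plays for gradient descent.

## 3 STRATA Algorithm and Convergence Results

Partition the cube into $2^{jk}$ dyadic *cells* of side $2^{-j}$, nested across levels $j$. Let $A_j$ denote piecewise-polynomial interpolation on the occupied cells of level $j$. Lemma 1 constructs it with at most $q=O(1)$ data points per cell as nodes. Set $A_{-1}=0$.

For a constant $K\ge1$ fixed in Lemma 2, put

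$$
n:=\min\{N,\lceil KM\rceil\},\qquad J:=\lfloor k^{-1}\log_2n\rfloor,\qquad g_x:=\nabla\ell(x;\cdot).
$$

The gradient splits into *layers*:

$$
\nabla f(x)=\sum_{j=0}^JP(A_j-A_{j-1})g_x+P(g_x-A_Jg_x). \tag{2}
$$

We write layer $j$ as an average of $m_j$ *slots* $\phi_i$, each computable with at most $2q$ queries.

- **Layers $0\le j\le J$.** An occupied level-$j$ cell $\mathcal C$ receives $n_{\mathcal C}=\lceil2^{jk}P(\mathcal C)\rceil$ slots, and $m_j=\sum_{\mathcal C}n_{\mathcal C}$. Each of its slots is
$$\phi_i(x)=\frac{m_j}{n_{\mathcal C}}\int_{\mathcal C}(A_j-A_{j-1})g_x\,dP.$$
- **Layer $J+1$.** This layer has $m_{J+1}=n$ slots. If $n=N$, then $\phi_i(x)=(g_x-A_Jg_x)(z_i)$. If $n<N$, the randomized method uses noisy slots $\phi_i(x;\xi)=(g_x-A_Jg_x)(\xi)$ with $\xi\sim P$, and the deterministic method omits the layer.

Exact slots ignore the argument $\xi$. By Lemma 2, the slots of layer $j$ are $\lambda_j$-Lipschitz in $x$, where

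$$
\lambda_0=C_0L,\qquad\lambda_j=C_0\delta(2^{jk})\quad(1\le j\le J),\qquad\lambda_{J+1}=C_0\delta(n).
$$

Set $\omega_j:=m_j^\alpha\lambda_j$. Fine layers have many slots, but under Assumption 4 those slots change slowly. Layer $j$ is therefore updated once per distance $\tau_j$ travelled by the iterate.

> **Algorithm 1: STRATA**
>
> **Input:** step length $\gamma$, spacings $\tau_j$, iteration count $T$.
>
> 1. Set $x^0=0$. In each layer, initialize a table $h_i=\phi_i(x^0;\xi_i)$ with independent $\xi_i$, a shift $s=0$, and a position $y=x^0$.
> 2. For $t=0,\dots,T-1$:
>    - Let $g^t$ be the sum, over layers $j$, of $s+\frac1{m_j}\sum_ih_i$.
>    - Set $x^{t+1}=x^t-\gamma g^t/\|g^t\|$, using any unit direction if $g^t=0$.
>    - If $t<T-1$, then for each layer $j$ and each multiple of $\tau_j$ in $(t\gamma,(t+1)\gamma]$, in increasing order, call Tick at the point of the polygonal path with that arc length.
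> 3. If randomized, return a uniformly random point $\hat x$ among $x^0,\dots,x^{T-1}$. If deterministic, return the one with the smallest $\|g^t\|$.

> **Algorithm 2: Tick of one layer at the point $y'$**
>
> **Randomized:** draw independent pairs $(i,\xi)$ and $(i',\xi')$ with uniform slot indices, and set
>
> 1. $s\leftarrow s+\phi_i(y';\xi)-\phi_i(y;\xi)$ (shared drift);
> 2. $h_{i'}\leftarrow\phi_{i'}(y';\xi')-s$ (anchor reset);
> 3. $y\leftarrow y'$.
>
> **Deterministic:** set $h_i\leftarrow\phi_i(y')$ for the next slot $i$ in cyclic order.

### 3.1 Convergence in the randomized and deterministic regimes

**Theorem 1 (General convergence).** Under Assumptions 1–4, for every dataset, STRATA satisfies

$$
\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\gamma T}+\frac{L\gamma}2+10\sum_j\omega_j\tau_j+\frac\epsilon4 .
$$

Balancing the layers gives the query bound.

**Corollary 1 (Complexity).** Let $S=\sum_j\sqrt{\omega_j}$ and choose

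$$
\gamma=\frac\epsilon{2L},\qquad T=\Big\lceil\frac{8L\Delta}{\epsilon^2}\Big\rceil,\qquad\tau_j=\frac{\epsilon}{40S\sqrt{\omega_j}}.
$$

A layer with $\omega_j=0$ never ticks, and we read $\omega_j\tau_j$ as zero. Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, and the number of queries is

$$
O\Big(M+\kappa\,\frac{\Lambda\Delta}{\epsilon^2}\Big),\qquad
\kappa:=\begin{cases}\log^2(2M)&\text{if }H<\infty\text{ and }\beta=\alpha k,\\1&\text{otherwise.}\end{cases}
$$

The method stores $O(M)$ vectors. After initialization, every iteration makes $O(\log(2M)+\kappa\Lambda/L)$ queries.

### 3.2 Matching lower bounds

The *core* of a cell is the closed concentric cube with half its side length. Call a dataset *spread* if, whenever $2^{jk}\le N$, every level-$j$ core has mass at least $4^{-k}2^{-jk}$.

Spread datasets exist for every $N$. It suffices to include the centres of all cells at the finest level that has at most $N$ cells. These centres make up at least a $2^{-k}$ fraction of the data, and each core contains at least a $2^{-k}$ fraction of the centres in its cell.

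**Theorem 2 (Lower bound).** Fix any spread dataset and let $\epsilon^2\le cL\Delta$. Under Assumptions 1–4, the complexity is

$$
\Omega\Big(M+\frac{\Lambda\Delta}{\epsilon^2}\Big),
$$

with $\alpha=\frac12$ for randomized algorithms and $\alpha=1$ for deterministic algorithms.

No linear-span restriction is imposed. Substituting the definitions of $M$ and $\Lambda$ into the two bounds gives the following rates.

**Corollary 2 (Optimal rates).** Take the worst case over datasets of any size. Let $\epsilon\le G<\infty$ and $\epsilon^2\le cL\Delta$.

1. Under Assumptions 1–3, the randomized and deterministic complexities are, respectively,
$$
\Theta\bigg(\Big(\frac G\epsilon\Big)^{\frac{2k}{2\eta+k}}+\Big(\frac G\epsilon\Big)^{\frac{k}{2\eta+k}}\frac{L\Delta}{\epsilon^2}\bigg)
\qquad\text{and}\qquad
\Theta\bigg(\Big(\frac G\epsilon\Big)^{\frac k\eta}\frac{L\Delta}{\epsilon^2}\bigg).
$$
2. Under Assumptions 1–4, with $L,\Delta,G,H\in(0,\infty)$ fixed and $\epsilon\to0$, the last two rows of Table 1 give the exact orders. In particular, the randomized complexity has order $\epsilon^{-2}$ when $\beta>k/2$ and is polynomially larger when $\beta<k/2$.

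### 3.3 Comparison with closely related baselines

**Interpolation methods.** Corollary 2 shows that evaluating a grid at every step is optimal among deterministic methods under Assumptions 1–3. Randomization reduces the extra exponent from $k/\eta$ to $k/(2\eta+k)$.

**SPIDER and PAGE.** The exponent $2+k/(2\eta+k)$ is always below $3$. Without Assumption 4, the same upper bound can be obtained by using randomized quadrature for the periodic refresh in SPIDER. The hierarchy is what exploits Assumption 4, and the anchor resets remove the periodic refresh.

**SILAGE.** Take grid data, $\beta\le1$, $H\asymp L$ and $G=\infty$. With $n_0\le\sqrt N$ cubic groups, the bound of [15] has leading factor $n_0+\sqrt N\,n_0^{-\beta/k}$. Its minimum has order $N^{k/(2k+2\beta)}$. For $\beta\ne k/2$, STRATA has the polynomially smaller factor $N^{(1/2-\beta/k)_+}$. When $k=\beta=1$, these factors are $N^{1/4}$ and $1$.

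## 4 Additional Results

For smoothness at most one, only the intrinsic dimension of the data matters.

**Proposition 1 (Intrinsic dimension).** Let $\eta,\beta\le1$. Replace the cube by a metric space of diameter at most one, and define the Hölder seminorms using its metric. Suppose that, for some real $k>0$ and $c_0\ge1$,

$$
c_0^{-1}r^k\le P(B(z,r))\le c_0r^k
$$

for every data point $z$ and every $r\in[N^{-1/k},1]$. Then Corollary 1 and Theorem 2 hold for this dataset, with constants depending only on $(k,\eta,\beta,c_0)$.

**Population objectives.** If $G<\infty$, the upper bound also holds for any known probability measure $P$ on the cube. Set $N=\infty$ and use the whole closed cell as $Z_{\mathcal C}$ in Lemma 1. The uniform measure is spread, so the lower bound applies to it.

**Limitations.** Under the optional Assumption 4, a factor $\log^2(2M)$ remains between the bounds at $\beta=\alpha k$. The hidden constants can be exponential in $k$, and the hard instances have dimension growing polynomially with the problem parameters. We count oracle queries, which excludes the one-time work of choosing interpolation nodes and weights.

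## Appendix A. Auxiliary results

**Lemma 1 (Interpolation on arbitrary data).** There are linear operators $A_j$, using the values of $g$ at no more than $q=O(1)$ data points in each occupied level-$j$ cell, such that at every data point $z$,

$$
\|A_jg(z)\|\le q\|g\|_\infty,\qquad
\|g(z)-A_jg(z)\|\le C\min\big\{\|g\|_\infty,\ [g]_\eta2^{-j\eta},\ [g]_\beta2^{-j\beta}\big\}.
$$

*Proof.* We use the classical maximal-determinant choice of nodes. Let $\Pi$ be the space of polynomials of total degree less than $\max\{\eta,\beta\}$, and let $q=\dim\Pi$. Let $Z_{\mathcal C}$ be the set of data points in a cell $\mathcal C$. Take a basis $p_1,\dots,p_{q'}$ of the restrictions of $\Pi$ to $Z_{\mathcal C}$, so that $q'\le q$.

Choose $y_1,\dots,y_{q'}\in Z_{\mathcal C}$ to maximize $|\det(p_a(y_b))_{a,b}|$. The maximum is positive by linear independence. Let $l_b(z)$ be this determinant with $y_b$ replaced by $z$, divided by the original determinant. Then $|l_b|\le1$ on $Z_{\mathcal C}$. By Cramer's rule, $p=\sum_bp(y_b)l_b$ on $Z_{\mathcal C}$ for every $p\in\Pi$.

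Define $A_jg=\sum_bg(y_b)l_b$ on $Z_{\mathcal C}$. The first bound follows. For every vector-valued $p$ with coordinates in $\Pi$,

$$
\|g(z)-A_jg(z)\|\le(1+q)\sup_{\mathcal C}\|g-p\|.
$$

Take $p=0$, or take the Taylor polynomial of degree $\lceil\nu\rceil-1$ at the centre of $\mathcal C$ for $\nu\in\{\eta,\beta\}$. The Taylor remainder is at most $C[g]_\nu2^{-j\nu}$. ∎

**Lemma 2 (Layer bounds).** The constants $C_0$ and $K$ can be chosen so that:

1. $2^{jk}\le m_j\le2\cdot2^{jk}$ for $j\le J$.
2. Every slot of layer $j$ is $\lambda_j$-Lipschitz, for every $\xi$.
3. If $n<N$, then $\|(g_x-A_Jg_x)(z)\|\le n^{1-\alpha}\epsilon/16$ for all $x$ and all data points $z$.

*Proof.* Item 1 follows by summing $\lceil2^{jk}P(\mathcal C)\rceil$ over at most $2^{jk}$ cells. It implies $m_jP(\mathcal C)/n_{\mathcal C}\le2$.

By Assumptions 2 and 4 and Lemma 1, at every data point,

$$
\|(I-A_j)(g_x-g_y)(z)\|\le C\delta(2^{jk})\|x-y\|.
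$$

We have $A_j-A_{j-1}=(I-A_{j-1})-(I-A_j)$ and $\delta(2^{(j-1)k})\le2^\beta\delta(2^{jk})$. This proves item 2 for $1\le j\le J$. Layer $0$ is covered by the first bound of Lemma 1, and layer $J+1$ by $2^{-J}\le2n^{-1/k}$.

If $n<N$, then $n\ge KM$ and $M^{1-\alpha+\eta/k}\ge G/\epsilon$. Assumption 3 and Lemma 1 give

$$
\|(g_x-A_Jg_x)(z)\|\le CGn^{-\eta/k}\le CK^{-\eta/k}n^{1-\alpha}\epsilon .
$$

A sufficiently large $K$ yields item 3. ∎

## Appendix B. Proofs of the upper bounds

### Key variance lemma

The next lemma adapts the two-level error recursion of [15] to an independently sampled drift and noisy resets.

**Lemma 3 (Tracking one layer).** Consider $m$ slots $\phi_i(\cdot;\xi)$, each $\lambda$-Lipschitz, with means $\phi_i$ and variances at most $\sigma^2$. Suppose each randomized tick moves $y$ by at most $\tau$, to a point determined before that tick's random draws. After any fixed number of ticks,

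$$
\mathbb E\Big\|\frac1m\sum_{i=1}^m\big(h_i+s-\phi_i(y)\big)\Big\|^2\le13m\lambda^2\tau^2+\frac{2\sigma^2}m .
$$

*Proof.* If $m=1$, the only entry is reset at each tick, so the error is at most $\sigma^2$. Assume $m\ge2$, and set

$$
b=\lambda\tau,\quad e_i=h_i+s-\phi_i(y),\quad\bar e=\frac1m\sum_ie_i,\quad U=\mathbb E\|\bar e\|^2,\quad V=\frac1m\sum_i\mathbb E\|e_i\|^2.
$$

We prove by induction that

$$
V\le16m^2b^2+2\sigma^2,\qquad U\le13mb^2+2\sigma^2/m. \tag{3}
$$

Initially $V\le\sigma^2$ and $U\le\sigma^2/m$.

*Shared drift.* Let $D$ be the increment of $s$, and let $D_i=\phi_i(y')-\phi_i(y)$. Both have norm at most $b$. Given the past, $D$ has mean $\frac1m\sum_iD_i$. The errors at $y'$ after the drift are $\tilde e_i=e_i+D-D_i$. Orthogonality and Young's inequality give, respectively,

$$
\tilde U\le U+b^2,\qquad\tilde V\le\Big(1+\frac1{2m}\Big)V+4(1+2m)b^2.
$$

Under (3), and since $m\ge2$, this implies $\tilde V\le25m^2b^2+\frac52\sigma^2$.

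*Anchor reset.* A uniformly chosen error $\tilde e_{i'}$ is replaced by conditionally centred noise $\zeta$ with $\mathbb E\|\zeta\|^2\le\sigma^2$. The average error changes by $(\zeta-\tilde e_{i'})/m$. Hence

$$
V'\le\Big(1-\frac1m\Big)\tilde V+\frac{\sigma^2}m\le\Big(1-\frac1{2m}\Big)V+8mb^2+\frac{\sigma^2}m,
$$

$$
U'\le\Big(1-\frac2m\Big)\tilde U+\frac{\tilde V+\sigma^2}{m^2}\le\Big(1-\frac2m\Big)U+26b^2+\frac{4\sigma^2}{m^2}.
$$

Substituting (3) shows that both bounds are preserved. ∎

### Proof of Theorem 1

At iteration $t$, layer $j$ has ticked exactly $\lfloor t\gamma/\tau_j\rfloor$ times. Consecutive tick points are within distance $\tau_j$, and each is determined before its own draws. Lemma 3 therefore applies.

The last tick point is within $\tau_j$ of $x^t$, which adds an error of at most $\lambda_j\tau_j$. In the randomized case, the root-mean-square error of layer $j$ at $x^t$ is thus at most

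$$
5\sqrt{m_j}\,\lambda_j\tau_j+2\sigma/\sqrt{m_j}.
$$

Only the noisy last layer has $\sigma>0$. For that layer, $2\sigma/\sqrt n\le\epsilon/8$ by Lemma 2.

In the deterministic case, every entry was computed within arc length $m_j\tau_j$ of $x^t$. The error of layer $j$ is therefore at most $m_j\lambda_j\tau_j$. An omitted last layer contributes at most $\epsilon/16$.

In both cases, (2) and Minkowski's inequality give

$$
\big(\mathbb E\|g^t-\nabla f(x^t)\|^2\big)^{1/2}\le\mathcal E:=5\sum_j\omega_j\tau_j+\frac\epsilon8. \tag{4}
$$

By smoothness,

$$
f(x^{t+1})\le f(x^t)-\gamma\|g^t\|+\gamma\|g^t-\nabla f(x^t)\|+\frac{L\gamma^2}2.
$$

Summing yields $\frac1T\sum_{t<T}\mathbb E\|g^t\|\le\frac\Delta{\gamma T}+\frac{L\gamma}2+\mathcal E$. For either output rule, passing from $g^t$ to $\nabla f(x^t)$ adds at most $\mathcal E$, by (4). ∎

### Proof of Corollary 1

Each of the four terms in Theorem 1 is at most $\epsilon/4$.

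The tables have $\sum_jm_j=O(M)$ entries, which bounds the memory and the initialization cost. A tick costs at most $6q$ queries. Ticks occur along a path of length $(T-1)\gamma\le4\Delta/\epsilon$, so their total number is at most

$$
\frac{4\Delta}\epsilon\sum_j\frac1{\tau_j}=\frac{160S^2\Delta}{\epsilon^2}.
$$

One iteration contains at most $\sum_j(1+\gamma/\tau_j)\le J+2+20S^2/L$ ticks.

It remains to show that $S^2=O(\kappa\Lambda)$. Since $n=O(M)$ and $\delta$ is nonincreasing, every $\omega_j$ is $O(\Lambda)$. Hence $S^2=O((J+2)^2\Lambda)$, which covers the critical case. For $1\le j\le J$,

$$
\omega_j\asymp\min\{L2^{j\alpha k},\ H2^{j(\alpha k-\beta)}\}.
$$

If $H=\infty$ or $\beta\ne\alpha k$, the right side consists of at most two geometric runs with ratios different from one. The sum of its square roots is then within a constant of the largest term, so $S^2=O(\Lambda)$. ∎

## Appendix C. Proof of the lower bound

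We build a chain in which passing each link requires solving a new integration problem over the data.

### C.1 The chain

Write $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^D$. Define

$$
R(y)=\sqrt{1+\|y\|^2},\qquad\pi(y)=\nabla R(y)=y/R(y).
$$

Take unit vectors $u_t\in\mathbb R^D$ and functions $W_t$ of the data with $PW_t=u_t$. Set $a_t=\langle u_t,\pi(x_t)\rangle$ and $a_0=1$.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi_1(a)=\chi(4a-1)$ and $\chi_2(a)=\chi(4a-2)$. Define

$$
F(x)=\frac1{32}\sum_{t=1}^T\big(R(x_t)-1\big)-\sum_{t=1}^T\chi_2(a_{t-1})(1+a_t),
$$

$$
\Gamma_t(x)=\chi_2(a_{t-1})\Big[1-\chi\Big(\sum_{t'\ge t}\chi_1(a_{t'})\Big)\Big],
$$

$$
\tilde\ell(x;z)=F(x)-\sum_{t=1}^T\Gamma_t(x)\,\langle W_t(z)-u_t,\pi(x_t)\rangle .
$$

Then $P\tilde\ell(x;\cdot)=F(x)$.

**Lemma 4 (Properties of the chain).**

1. $F(0)-\inf F\le2T$.
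2. If $a_T\le3/4$, then $\|\nabla F(x)\|\ge1/64$.
3. The loss $\tilde\ell$ satisfies Assumptions 2, 3 and 4 with constants $C\max_t\|W_t\|_\infty$, $C\max_t[W_t]_\eta$ and $C\max_t[W_t]_\beta$, respectively.
4. On the open set $O_t=\{x:a_{t'}<1/4\text{ for all }t'\ge t\}$, the loss $\tilde\ell(\cdot;z)$ equals a globally defined smooth function $\tilde\ell_t(\cdot;z)$. That function is determined by $(u_{t'},W_{t'})_{t'<t}$ and the single vector $W_t(z)$.

*Proof.* **Item 1.** We have $F(0)=-1$ and $F\ge-2T$.

**Item 2.** Let $t\ge1$ be the first index with $a_t\le3/4$, so that $\chi_2(a_{t-1})=1$. Abbreviate $a=a_t$, $u=u_t$, $\pi=\pi(x_t)$ and $R=R(x_t)$. Then $\nabla_{x_t}a=(u-a\pi)/R$ and $\|\pi\|^2=1-R^{-2}$. Since $\chi_2'\ge0$ and every $1+a_{t'}$ is nonnegative,

$$
v:=\nabla_{x_t}F=\Big(\frac1{32}+Ba\Big)\pi-Bu\qquad\text{for some }B\ge1/R.
$$

There are four cases.

- If $a\le0$ and $\|\pi\|^2\ge\frac12$, then $\langle v,\pi\rangle=\frac1{32}\|\pi\|^2-Ba(1-\|\pi\|^2)\ge\frac1{64}$.
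- If $a\le0$ and $\|\pi\|^2<\frac12$, then $B\ge1/\sqrt2$ and $a^2\le\frac12$. Hence $-\langle v,u\rangle=-\frac a{32}+B(1-a^2)\ge\frac1{2\sqrt2}$.
- If $0<a\le\frac34$ and $B\ge\frac14$, then $\|v\|\ge B-\frac1{32}-\frac34B\ge\frac1{32}$.
- If $0<a\le\frac34$ and $B<\frac14$, then $\|\pi\|^2>\frac{15}{16}$. The component of $v$ orthogonal to $u$ has norm at least $\frac1{32}\sqrt{\|\pi\|^2-a^2}\ge\frac1{32}\sqrt{3/8}>\frac1{64}$.

In each case $\|v\|\ge1/64$.

**Item 3.** Direct differentiation shows that $y\mapsto\langle w,\pi(y)\rangle$ has value and gradient bounded by $\|w\|$, and Hessian bounded by $6\|w\|$. Each summand of $F$ involves at most two consecutive blocks and has bounded Hessian. Hence $\|\nabla^2F\|\le C$.

Put $\Sigma_t=\sum_{t'\ge t}\chi_1(a_{t'})$. The function $\Gamma_t$ and all its derivatives vanish unless $a_{t-1}>1/2$ and $\Sigma_t<1$. The latter forces $a_{t'}<1/2$ for every $t'\ge t$. So at each $x$, at most one index $t$ is active.

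The Hessian of $\Sigma_t$ is block diagonal and bounded. Since $\chi_1\ge0$, we have $(\chi_1')^2\le2\|\chi_1''\|_\infty\chi_1$. Thus $\|\nabla\Sigma_t\|^2\le C\Sigma_t\le C$ at the active index. It follows that $\Gamma_t$ has gradient and Hessian bounded by $C$.

Consequently, for any vectors $w_1,\dots,w_T$, the function

$$
x\mapsto\sum_t\Gamma_t(x)\langle w_t,\pi(x_t)\rangle
$$

has gradient and Hessian bounded everywhere by $C\max_t\|w_t\|$. For Assumption 2, take $w_t=W_t(z)-u_t$ and note that $\|W_t\|_\infty\ge1$. For Assumptions 3 and 4, take $w_t$ to be the difference between a partial derivative of $W_t$ at $z$ and at $z'$. Then use the gradient bound and the Hessian bound, respectively.

**Item 4.** On $O_t$ we have $\chi_1(a_{t'})=\chi_2(a_{t'})=0$ for all $t'\ge t$. So the gated terms of index greater than $t$ vanish, and the terms of index less than $t$ involve only $(u_{t'},W_{t'})_{t'<t}$. Also $\Gamma_t=\chi_2(a_{t-1})$. The two gated terms of index $t$ therefore sum to

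$$
-\chi_2(a_{t-1})\big(1+\langle W_t(z),\pi(x_t)\rangle\big),
$$

in which $u_t$ has cancelled. The resulting formula defines $\tilde\ell_t$ for all $x$. ∎

### C.2 Hiding the directions in the data

Let $m=2^{jk}$ with $64\le m\le N$. Fix a smooth $[0,1]$-valued bump, supported inside the open unit cube and equal to one on its core. Rescale it to the level-$j$ cells to obtain $\psi_1,\dots,\psi_m$. Since the dataset is spread, $P\psi_i\ge4^{-k}/m$.

Given vectors $v_{t,i}$ with $\sum_iv_{t,i}=u_t$ and $\|v_{t,i}\|\le2m^{-\alpha}$, set

$$
W_t(z)=\sum_{i=1}^m\frac{\psi_i(z)}{P\psi_i}\,v_{t,i}. \tag{5}
$$

Then $PW_t=u_t$, and $W_t(z)$ depends only on the vector $v_{t,i}$ of the cell containing $z$. Derivatives of $W_t$ of each fixed order $r$ are $O(m^{1-\alpha+r/k})$. Interpolating between consecutive orders gives

$$
\|W_t\|_\infty\le Cm^{1-\alpha},\qquad[W_t]_\nu\le Cm^{1-\alpha+\nu/k}\quad(\nu\in\{\eta,\beta\}). \tag{6}
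$$

**Lemma 5 (Cost of the chain).** Let $b=m/64$, and let $D$ be a sufficiently large multiple of $m$. For any algorithm of type $\alpha$ making fewer than $bT$ queries, there is an instance of the form (5) on which its output has $a_T<1/4$ with probability at least $1/2$. The same conclusion holds with $b=1$ for instances with $W_t\equiv u_t$.

*Proof.* Treat the output as one more query, and pad the sequence to $bT$ queries. Divide it into $T$ consecutive phases of $b$ queries.

*Randomized algorithms.* Draw the $u_t$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. Split the coordinates into $m$ equal parts, and let $v_{t,i}$ be the restriction of $u_t$ to part $i$. Then $\|v_{t,i}\|=m^{-1/2}$.

Fix the algorithm's random seed. Consider an auxiliary run in which queries in phase $t$ are answered using $\tilde\ell_t$. At the start of phase $t$, reveal $u_1,\dots,u_{t-1}$. After each query in that phase, reveal $v_{t,i}$ for the queried cell $i$. By Lemma 4, the revealed information determines the answers. Each query is therefore a function of previously revealed signs, and the unrevealed signs remain independent and uniform.

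Consider a query in phase $t$ and an index $t'\ge t$. The revealed part of $u_{t'}$ has norm at most $\sqrt{b/m}=1/8$. Since $\|\pi\|\le1$, Hoeffding's inequality applied to the unrevealed part gives

$$
\Pr(a_{t'}\ge1/4)\le e^{-D/128}. \tag{7}
$$

If $D\ge128\log(2bT^2)$, then with probability at least $1/2$, every query of every phase $t$ lies in $O_t$. On that event, induction over the queries shows that the auxiliary run equals the true run. In particular, the output has $a_T<1/4$. Averaging over the seed and then fixing the instance proves the claim.

For $W_t\equiv u_t$ and $b=1$, the same argument applies, because the only query of phase $t$ is made before any part of $u_t$ is revealed.

*Deterministic algorithms.* Take $D>bT$. In phase $t$, answer using $\tilde\ell_t$ with $W_t(z)=0$. At the end of the phase, choose a unit vector $u_t$ orthogonal to block $t$ of every query made so far. Choose $m/2$ cells not queried during this phase. Set $v_{t,i}=2u_t/m$ on those cells and $v_{t,i}=0$ elsewhere.

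In the completed instance, every query of phase $t$ has $W_t(z)=0$ and $a_{t'}=0$ for all $t'\ge t$. By Lemma 4, all answers were correct. The output has $a_T=0$. ∎

### C.3 Proof of Theorem 2

Let $Q$ denote the complexity, and put $\bar\epsilon=256\epsilon$. For $r>0$, rescale the chain as

$$
\ell(x;z)=\bar\epsilon\,r\,\tilde\ell(x/r;z),\qquad T=\Big\lfloor\frac{\Delta}{2\bar\epsilon r}\Big\rfloor.
$$

Assumption 1 holds by Lemma 4. If $T\ge1$, Lemmas 4 and 5 show that an algorithm making fewer than $bT$ queries has $\mathbb E\|\nabla f(\hat x)\|\ge\frac12\cdot\frac{\bar\epsilon}{64}=2\epsilon$ on some instance. So $Q\ge bT$ whenever these instances satisfy Assumptions 2–4.

**Step 1: losses independent of the data.** Take $W_t\equiv u_t$ and $r=C\bar\epsilon/L$. All assumptions hold. Since $\epsilon^2\le cL\Delta$ for a small enough $c$, we have $T\ge1$ and

$$
Q\ge T=\Omega(1+L\Delta/\epsilon^2). \tag{8}
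$$

**Step 2: the chain at resolution $m$.** By Lemma 4 and (6), the instances (5) satisfy Assumptions 2, 3 and 4 with respective constants

$$
\frac{C_1\bar\epsilon\,m^{1-\alpha}}r,\qquad C_1\bar\epsilon\,m^{1-\alpha+\eta/k},\qquad\frac{C_1\bar\epsilon\,m^{1-\alpha+\beta/k}}r .
$$

Call $m=2^{jk}$ *admissible* if $64\le m\le c_1M$, where $c_1\in(0,1]$ is a small constant. If an admissible $m$ exists, then $M>1$, and so $M^{1-\alpha+\eta/k}\le G/\epsilon$. For small enough $c_1$, the second constant is then at most $G$.

When $\delta(m)>0$, the choice $r=C_1\bar\epsilon\,m^{1-\alpha}/\delta(m)$ makes the other two constants at most $L$ and $H$. Therefore, for admissible $m$,

$$
Q\ge\frac m{64}\Big\lfloor\frac{c\,\delta(m)\Delta}{m^{1-\alpha}\epsilon^2}\Big\rfloor. \tag{9}
$$

The bound is trivial when $\delta(m)=0$ or the floor is zero.

**Step 3: the cost of one gradient.** For admissible $m$, consider

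$$
\ell(x;z)=\frac L2\|x\|^2-4\epsilon\langle W_1(z),x\rangle,\qquad x\in\mathbb R^D.
$$

The initial gap is $8\epsilon^2/L\le\Delta$. Assumption 2 holds, and Assumption 4 holds with constant zero. Assumption 3 follows from (6) for small enough $c_1$.

A query reveals at most one vector $v_{1,i}$. Suppose fewer than $m/64$ queries are made. Apply the estimate (7), or the deterministic construction, with $\hat x/\|\hat x\|$ in place of $\pi$, reading this vector as zero if $\hat x=0$. On some instance, with probability at least $1/2$, its inner product with $u_1$ is below $1/4$. The distance from $u_1$ to the ray through $\hat x$ is then at least $\sqrt{15}/4$, so

$$
\|\nabla f(\hat x)\|=\|L\hat x-4\epsilon u_1\|>3\epsilon.
$$

The expected gradient norm exceeds $\epsilon$. Hence $Q\ge m/64$.

**Step 4: combining the bounds.** Averaging $Q\ge m/64$ with (9) gives, for every admissible $m$,

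$$
Q=\Omega\big(m+m^\alpha\delta(m)\Delta/\epsilon^2\big). \tag{10}
$$

Now let $\mu\in[1,M]$ be arbitrary. If $\mu\le64\cdot2^k/c_1$, then (10) with $\mu$ in place of $m$ follows from (8). Otherwise there is an admissible $m\in[2^{-k}c_1\mu,c_1\mu]$. Since $\delta(m)\ge\delta(\mu)$, the bound again holds for $\mu$.

Take $\mu=M$, and then take $\mu$ to maximize $\mu^\alpha\delta(\mu)$. Together with (8), this gives $Q=\Omega(M+\Lambda\Delta/\epsilon^2)$. ∎

## Appendix D. Proof of Proposition 1

Only the operators $A_j$ and the bumps $\psi_i$ need to be replaced. All balls are closed.

**Upper bound.** For $j\le J$, let $Y_j$ be a maximal set of data points with pairwise distances greater than $2^{1-j}$. The balls of radius $2^{-j}\ge N^{-1/k}$ around these points are disjoint, so $|Y_j|\le c_02^{jk}$. By maximality, every data point is within $2^{1-j}$ of $Y_j$.

Fix a rule for breaking ties. Let $p_J(z)$ be the point of $Y_J$ nearest to $z$, and let $p_j(z)$ be the point of $Y_j$ nearest to $p_{j+1}(z)$. Then $\operatorname{dist}(z,p_j(z))\le2^{2-j}$. Use the fibres of $p_j$, which are nested, as the level-$j$ cells, and set $A_jg=g\circ p_j$.

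Because $\eta,\beta\le1$, Lemma 1 holds with $q=1$. Lemma 2 holds with $m_j\le(1+c_0)2^{jk}$. Appendix B is unchanged.

**Lower bound.** Let $m$ be a power of two with $64\le m\le N/(4^kc_0)$, and put $r=\frac14(c_0m)^{-1/k}\ge N^{-1/k}$. Take a maximal set of data points with pairwise distances greater than $4r$. The balls of radius $4r$ around them cover the data, and each has mass at most $1/m$. So the set contains at least $m$ points $y_1,\dots,y_m$. Define

$$
\psi_i(z)=\min\big\{1,\ (2-\operatorname{dist}(z,y_i)/r)_+\big\}.
$$

These functions have disjoint supports, are $1/r$-Lipschitz, and satisfy $P\psi_i\ge r^k/c_0=\Omega(1/m)$. Thus (6) holds for exponents at most one. Appendix C now applies with the supports as cells and with the powers of two in $[64,c_1M]$ as the admissible values of $m$. ∎
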